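# Smooth Partial Lotteries with a Small Lottery Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial lottery accepts some candidates outright, rejects others, and leaves a *pool* to chance. Goldberg, Fanti and Shah recently proposed that such lotteries be *smooth*, meaning that selection probabilities are Lipschitz in the review scores. We ask whether a smooth lottery can also promise that its pool never exceeds $s$ candidates. In the worst case the promise is very costly. When selecting $k\le n/2$ of $n$ candidates, the minimax regret of continuous rules is exactly $\min\{k,\lceil (n-s)/2\rceil\}$, the cost of deciding $n-s$ applications without reading them. On average it is much cheaper. For every distribution of reviews, some $L$-smooth rule respects the cap on all inputs and has expected regret

$$O\!\left(\frac{kD}{L}\left(1+\frac{k\log(n/k)}{s}\right)\right),$$

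where $D$ is the Lipschitz constant of the utility. If the funder publishes a random seed in advance, the distribution need not be known. For the mean score we prove a matching lower bound at every $n$, $k$, $L$ and $s\ge2$, up to constants and the trivial bound $k$. Our main tool is a seeded soft-max that never has more than two nonzero entries, yet attains the optimal $\ell_\infty$-to-$\ell_1$ smoothness–approximation tradeoff up to a constant.

## 1 Introduction

Research funders increasingly settle borderline cases by lottery. The usual design has sharp thresholds, so a slight change in one review can substantially change an applicant's chances. Goldberg, Fanti and Shah (2026) address this with the *Clipped Linear Lottery*, whose selection probabilities rise linearly between a rejection threshold and an acceptance threshold. They prove that it is smooth and that its regret is close to the best possible for a smooth rule.

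Those authors also observe that a funder may have institutional reasons to limit how many applications are decided by chance. They suggest adjusting the smoothness parameter until the pool is small enough. However, the pool depends on the reviews. If the parameter is chosen after the reviews arrive, the guarantee for a fixed parameter no longer covers the overall procedure. If all scores are tied, no parameter works. This raises a question: *can one rule be smooth and keep its pool small, and at what cost in quality?*

The answer depends on how regret is measured. Consider a funder with 100 applicants and 10 awards who promises a pool of at most 81. We show that for every continuous rule there are reviews on which ten applicants have perfect scores and all ten awards go to applicants with the lowest possible scores. Yet such inputs can be made rare. With a pool of just two, expected regret can fall at the rate $1/L$, as it does without a cap.

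Our **primary contributions** are:

1. **The exact worst-case cost of a cap.** We determine the minimax regret of continuous capped rules (Theorem 1).
2. **A soft-max with two nonzero entries.** We construct a Lipschitz soft-max with this property whose expected loss is optimal up to a constant, even among dense soft-max functions (Theorem 2).
3. **The tradeoff between smoothness, pool size and regret.** We introduce the *Annealed Lottery* and prove it optimal up to a universal constant (Theorems 3 and 4). The price of a cap is a factor of order $1+k\log(n/k)/s$.
4. **A simple rule for an average cap.** If the cap need only hold in expectation, adding published random bonuses to the Clipped Linear Lottery attains the same optimal rate (Proposition 6).

## 2 Related Work

**Smooth Partial Lotteries.** Our model is that of Goldberg, Fanti and Shah (2026), the closest earlier work. They show that without a cap the optimal regret has order $kD/L$, and that the pool of their rule shrinks as its slope grows. The clipped linear map itself goes back to sparsemax (Martins and Astudillo, 2016) and Rankmax (Kong et al., 2020). We know of no earlier regret bounds for smooth rules under a cap.

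**Sparse Soft-Max Functions.** For $k=1$, Epasto et al. (2020) establish optimal tradeoffs between smoothness and approximation. Their piecewise linear soft-max discards options far from the best, but like sparsemax it has full support near a tie. Top-$k$ gates in mixtures of experts have bounded support but are discontinuous (Tran Huu et al., 2026). We require bounded support and Lipschitz continuity together, on every input.

**Topological Obstructions to Stability.** Fixed-point and covering arguments limit how few outputs a replicable learner can have (Chase et al., 2023; Dixon et al., 2023). Theorem 1 is in this spirit, although it concerns a different object and gives an exact regret.

**Techniques.** Our soft-max runs the exponential mechanism (McSherry and Talwar, 2007) at many temperatures. Trusting a winner only when its margin is large resembles propose-test-release (Dwork and Lei, 2009). Random partitions at geometric scales, with a telescoping analysis, are familiar from tree embeddings (Fakcharoenphol et al., 2004). The benefit of rounding many coordinates jointly appears in Kindler et al. (2008). Our lower bound uses integration by parts in the manner of Stein (1981), and the exponential bonuses of Section 6 follow Kalai and Vempala (2005).

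## 3 Problem Formulation

**Selection Rule.** A funder selects $k$ of $n$ candidates from a review matrix $X\in[0,1]^{n\times m}$. We identify a rule with its marginal probabilities

$$p(X)\in\mathcal C_{n,k}=\{p\in[0,1]^n:\|p\|_1=k\}.$$

The rule is *$L$-smooth* if $\|p(X)-p(X')\|_1\le L\sum_{i,j}|X_{ij}-X'_{ij}|$ for all $X,X'$.

**Utility.** Utilities $u(X)\in[0,1]^n$ are $D$-Lipschitz in the same norms. The mean score has $D=1/m$. For a vector $x$ with entries in $[0,1]$ and any real total, define

$$\operatorname{reg}(u,x)=\max\{u\cdot q: 0\le q\le 1,\ \|q\|_1=\|x\|_1\}-u\cdot x .$$

Throughout, $\ell=L/D>0$. Our rules are $\ell$-Lipschitz functions of $u$ in the $\ell_1$ norm, so they are $L$-smooth for every $D$-Lipschitz utility. Our lower bounds are for the mean score. They use only matrices with constant rows, on which any $L$-smooth rule is an $\ell$-Lipschitz function $p(u)$ of $u\in[0,1]^n$.

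**Lottery Pool.** Let $\operatorname{pool}(p)=|\{i:0<p_i<1\}|$. A rule is *$s$-capped* if $\operatorname{pool}(p(X))\le s$ for every $X$. We assume

$$1\le k\le n/2,\qquad 2\le s\le n .$$

Larger budgets reduce to this case by replacing $(u,p,k)$ with $(1-u,1-p,n-k)$. A continuous rule with cap below two is integral, and hence constant.

**Three Measures of Regret.** A *seeded rule* is a family $(p_\omega)$ indexed by a random seed $\omega$. It is $L$-smooth and $s$-capped if *every* $p_\omega$ is. Both promises therefore hold after the seed is published. Taking infima over $L$-smooth, $s$-capped rules, define

$$R_{\rm avg}=\sup_\pi\inf_p\ \mathbb E_{X\sim\pi}\operatorname{reg},\qquad R_{\rm seed}=\inf_{(p_\omega)}\sup_X\ \mathbb E_\omega\operatorname{reg},\qquad R_{\rm worst}=\inf_p\sup_X\ \operatorname{reg}.$$

The first quantity involves no seed. It describes a funder who knows the distribution $\pi$ of reviews. For each $\pi$, some seed does at least as well as the average seed, so $R_{\rm avg}\le R_{\rm seed}\le R_{\rm worst}$.

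**The Clipped Linear Lottery.** With slope $\alpha$ and budget $k$, this rule outputs $x_i=\operatorname{clip}_{[0,1]}(\alpha(u_i-t))$, where $t$ makes the total $k$. Goldberg, Fanti and Shah (2026) prove that it is $2\alpha$-Lipschitz in $u$ and has regret at most $k(1-k/n)/(4\alpha)$. Their proofs apply to all $u\in\mathbb R^n$.

Logarithms are natural, and all implicit constants are universal.

## 4 Capped Lotteries in the Worst Case

One way to respect the cap is to ignore the reviews of $n-s$ fixed candidates, accepting half and rejecting the rest. In the worst case, no continuous rule improves on this except through the trivial bound $k$.

**Theorem 1 (Worst-case regret).** *Let utility be the mean score and let $k_s=\min\{k,\lceil(n-s)/2\rceil\}$. Every continuous $s$-capped rule has regret at least $k_s$ on some review matrix. Moreover,*

$$k_s\le R_{\rm worst}\le k_s+\frac{s}{8\ell}.$$

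In particular, when $s\le n-2k+1$, every continuous capped rule has the largest possible regret $k$, whatever its Lipschitz constant.

The proof (Appendix A.1) uses an adversary who gives top scores to rejected candidates and bottom scores to accepted ones, and who scores the pool in whichever way hurts more. Brouwer's theorem gives an input on which the rule and the adversary are consistent.

## 5 Optimal Capped Lottery Design

Since every continuous rule with a small cap has bad inputs, we aim to make them unlikely.

### 5.1 The Annealed Soft-Max

First consider choosing one option from a finite set $W$, given values $v\in\mathbb R^W$. Adding noise and taking the maximum gives a single winner, but the winner jumps at ties. Interpolating between the top two fails at three-way ties. Instead, as the winner's margin shrinks, we hand the decision to a noisier contest, which is less likely to be close.

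> **Algorithm 1: Annealed soft-max**
>
> **Input:** values $v\in\mathbb R^W$ and a smoothness parameter $\Lambda>0$.
> **Seed:** independent standard Gumbel variables $G_{j,w}$, for $j=0,1,2,\dots$ and $w\in W$.
>
> 1. Set $\tau=4/\Lambda$.
> 2. At each level $j$, form the noisy values $v_w+2^j\tau G_{j,w}$. Let $w_j$ be their maximizer, with ties broken in a fixed order. Let $\gamma_j$ be the gap between the largest two.
> 3. Set the height $h=\sup_{j\ge0}\,(j+1-\gamma_j/\tau)_+$.
> 4. Return $\sigma(v)=\sum_{j\ge0}(1-|h-j|)_+\,e_{w_j}$.

Here $e_w$ is the point mass at $w$. If $|W|=1$, we return the only option. A tie at level $j$ forces $h\ge j+1$, so a level has zero weight whenever its winner changes.

**Theorem 2 (A soft-max with two nonzero entries).** *For almost every seed, the following holds for all $v,v'\in\mathbb R^W$: the output $\sigma(v)$ is a probability vector with at most two nonzero entries, and*

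$$\|\sigma(v)-\sigma(v')\|_1\le\Lambda\|v-v'\|_\infty .$$

*For each fixed $v$,*

$$\mathbb E\sum_{w\in\operatorname{supp}\sigma(v)}(\max v-v_w)\le\frac{64\log|W|}{\Lambda}.$$

We discard the exceptional null set of seeds. Epasto et al. (2020) show that a soft-max with loss at most $\delta$ on every input has $\ell_\infty$-to-$\ell_1$ Lipschitz constant $\Omega(\log|W|/\delta)$. Applying this to the average over seeds shows that Theorem 2 is optimal up to a constant.

In the proof (Appendix A.2), level $j$ is used with probability $O(2^{-j})$ and can lose up to $2^j\tau\log|W|$. Summing these bounds gives a divergent series. However, the weighted losses are controlled by increments of a single log-partition function, and so they telescope.

### 5.2 The Annealed Lottery

We turn Algorithm 1 into a selection rule in three steps.

**A pool of two.** The options are all $k$-subsets of candidates, valued by total utility. Algorithm 1 returns at most two subsets. Averaging them could put $2k$ candidates in the pool, so we move from one subset to the other by exchanging one pair at a time.

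**A pool of up to order $k$.** We split the candidates at random into about $s/10$ blocks. A Clipped Linear Lottery with a shallow slope sets a real-valued budget for each block. Each block spends its budget using Algorithm 1, with a pool of at most ten.

**Larger pools.** We use the previous rule to form a shortlist, add the clearly strong candidates, and run a clipped linear rule on the result.

We call this family of rules the *Annealed Lottery*. Appendix A.3 gives its full definition and analysis.

**Theorem 3 (Regret of the Annealed Lottery).** *For every $D$-Lipschitz utility, there is an $L$-smooth, $s$-capped seeded rule such that, for every $X$,*

$$\mathbb E_\omega\operatorname{reg}=O\!\left(\frac{k}{\ell}+\frac{k^2\log(n/k)}{s\,\ell}\right).$$

### 5.3 Regret Lower Bound

Both terms in Theorem 3 are necessary.

**Theorem 4 (Lower bound).** *Let utility be the mean score.*

*(i) There is a distribution of reviews under which every $L$-smooth rule has expected regret at least $\frac k4\min\{1,\frac1{2\ell}\}$.*

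*(ii) There is a distribution with i.i.d. candidates under which every $L$-smooth rule with $\mathbb E\operatorname{pool}\le s$, seeded or not, has expected regret at least*

$$\frac k{16}\min\left\{1,\frac{k\log\lfloor n/k\rfloor}{8s\ell}\right\}.$$

Part (i) is the lower bound of Goldberg, Fanti and Shah (2026) in distributional form. Part (ii) rests on the fact that a candidate's probability responds to a small change in their own score only while they are in the pool. The sum of these responses is thus at most $s\ell/2$, which limits the covariance between quality and selection (Appendix A.4).

Theorems 3 and 4, together with the regret bound $k$ for a constant integral rule, give the full tradeoff.

**Corollary 5.** *For the mean score,*

$$R_{\rm avg}\asymp R_{\rm seed}\asymp k\min\left\{1,\ \frac1{mL}\left(1+\frac{k\log(n/k)}{s}\right)\right\}.$$

For large $mL$, a cap of order $k\log(n/k)$ is therefore necessary and sufficient to match the uncapped regret within a constant. Below that size, the optimal regret depends on $L$ and $s$ only through their product, up to constants.

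## 6 Capping the Pool on Average

A funder may be content to bound the expected pool size. By Theorem 4 this does not improve the rate, but it permits a much simpler rule.

**Proposition 6 (Random bonuses).** *Publish independent mean-one exponential variables $\xi_1,\dots,\xi_n$. Run the Clipped Linear Lottery with slope $\ell/2$ on the utilities $u_i+\tau\xi_i$, where $\tau=2k/((s-1)\ell)$. This rule is $L$-smooth for every seed, and for every $X$,*

$$\mathbb E\operatorname{pool}\le s,\qquad \mathbb E\operatorname{reg}\le\frac{k}{2\ell}+\frac{2k^2\log(en/k)}{(s-1)\ell}.$$

The proof is in Appendix A.5.

## 7 Discussion

A small pool is incompatible with small worst-case regret for any continuous rule. It is compatible with small expected regret, and the optimal rate is the same whether the cap holds always or only on average.

**Limitations.** The Annealed Lottery establishes what is achievable and is not ready for deployment. Its constants are large, it searches over exponentially many subsets, and it need not be monotone in the scores. No rule with $s<n$ can treat tied candidates identically, since it would give everyone probability $k/n$ when all are tied. The seeded regret guarantee assumes that the reviews do not depend on the seed. Finally, our lower bounds use real-valued scores, and we report no experiments.

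**Future work.** We leave open whether the optimal rate under a hard cap can be attained in polynomial time, or by a monotone rule.

# Appendix

## A Proofs

### A.1 Worst-Case Regret (Theorem 1)

**Lower bound.** Fix $\varepsilon>0$ and let $\psi(x)=(1-x/\varepsilon)_+$, so that $x\psi(x)\le\varepsilon$ for $x\ge0$. For $p\in\mathcal C_{n,k}$, put $A_i=\psi(1-p_i)$ and $B_i=\psi(p_i)$. Let $T$ consist of $k$ candidates with the smallest $p_i$, and set

$$a=\sum_{i\notin T}A_i,\qquad b=\sum_{i\in T}B_i .$$

Then $a$ is the sum of the $n-k$ largest entries of $A$, and $b$ is the sum of the $k$ largest entries of $B$. Both are continuous in $p$. Hence so is

$$U(p)=t(\mathbf 1-A)+(1-t)B\in[0,1]^n,\qquad t=\operatorname{clip}_{[0,1]}\big((a-b)/\varepsilon\big).$$

Since $\mathbf 1_T$ and $p$ have the same total,

$$\begin{aligned}\operatorname{reg}(U(p),p)&\ge U(p)\cdot(\mathbf 1_T-p)\\&=t\Big(a-\sum_iA_i(1-p_i)\Big)+(1-t)\Big(b-\sum_iB_ip_i\Big)\\&\ge\max\{a,b\}-(n+1)\varepsilon .\end{aligned}$$

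If $\operatorname{pool}(p)\le s$, then $p$ has at least $\lceil(n-s)/2\rceil$ ones or at least that many zeros. As $k\le n-k$, this gives $\max\{a,b\}\ge k_s$.

For a continuous capped rule, $u\mapsto U(p(u))$ is a continuous self-map of $[0,1]^n$. At a Brouwer fixed point, the regret is at least $k_s-(n+1)\varepsilon$. Regret is continuous on the compact cube, so its maximum is attained and is at least $k_s$.

**Upper bound.** If $k_s=k$, use any constant integral rule. Otherwise, always accept a fixed set of $\lfloor(n-s)/2\rfloor$ candidates and reject a disjoint fixed set of $k_s$ candidates. The remaining budget lies in $[0,s]$. Spend it on the other $s$ candidates by the Clipped Linear Lottery with slope $\ell/2$.

Suppose an optimal set misses $a'$ forced acceptances and contains $b'$ forced rejections. Correct these, then add or remove unforced candidates to restore the size $k$. This replaces $\max\{a',b'\}\le k_s$ members and so loses at most $k_s$. The Clipped Linear Lottery loses at most a further $s/(8\ell)$. ∎

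### A.2 The Annealed Soft-Max (Theorem 2)

Assume $|W|\ge2$ and write $\beta_j=2^{-j}/\tau$.

**Margins.** Fix $v$. For $x\ge0$, the Gumbel-max identity gives

$$\Pr[w_j=w,\ \gamma_j\ge x]=\frac{e^{\beta_j(v_w-x)}}{e^{\beta_j(v_w-x)}+\sum_{w'\ne w}e^{\beta_jv_{w'}}}\ge e^{-\beta_jx}\Pr[w_j=w].$$

Different levels are independent, so for all $i,j$,

$$\Pr[\gamma_i<x\mid w_j]\le\beta_ix. \tag{1}$$

**The height is finite.** Each $\gamma_j$ is 2-Lipschitz in $\|\cdot\|_\infty$. By (1) and the Borel–Cantelli lemma, almost surely $\gamma_j(0)\ge2^{j/2}\tau$ for all large $j$. On this event, $h(v)$ is finite for every $v$, and $h$ is $(2/\tau)$-Lipschitz. The weights $c_j(h)=(1-|h-j|)_+$ sum to one, and at most two are positive.

**Smoothness.** If $c_j(h(v))>0$, then $h(v)<j+1$, so $\gamma_j(v)>0$. Thus $w_j$ is constant near $v$. For all $v'$ in a neighborhood of $v$, we may therefore write $\sigma(v)=\sum_jc_j(h(v))e_{w_j(v')}$. It follows that

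$$\|\sigma(v)-\sigma(v')\|_1\le\sum_j|c_j(h(v))-c_j(h(v'))|\le2|h(v)-h(v')|\le\Lambda\|v-v'\|_\infty .$$

In particular, $\sigma$ is continuous. Along a segment $(v^t)_{t\in[0,1]}$, the set of $t$ with $\|\sigma(v^t)-\sigma(v^0)\|_1\le\Lambda\|v^t-v^0\|_\infty$ is closed. By the local bound, its maximum cannot be less than 1. This proves the global bound.

**Loss.** Fix $v$ and let $\Delta_w=\max v-v_w$. For $j\ge1$, positive weight at level $j$ requires $h>j-1$. In that case $\gamma_i<(i-j+2)\tau$ for some $i\ge j-1$. By (1),

$$\Pr[c_j(h)>0\mid w_j]\le\sum_{i\ge j-1}(i-j+2)2^{-i}=8\cdot2^{-j}.$$

The final bound also holds trivially for $j=0$.

Let $Z(\beta)=\sum_we^{-\beta\Delta_w}$ and $\rho=-(\log Z)'$. Then $\mathbb E\Delta_{w_j}=\rho(\beta_j)$. Since $\log Z$ is convex, $\rho$ is nonincreasing. The expected total loss over the support is therefore at most

$$8\tau\sum_{j\ge0}\beta_j\rho(\beta_j)\le16\tau\sum_{j\ge0}\int_{\beta_{j+1}}^{\beta_j}\rho(\beta)\,d\beta=16\tau\log\frac{Z(0)}{Z(\beta_0)}\le16\tau\log|W|.$$

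Substituting $\tau=4/\Lambda$ completes the proof. ∎

### A.3 The Annealed Lottery (Theorem 3)

Unmarked norms are $\ell_1$ norms. It suffices to construct $O(\ell)$-Lipschitz rules, since rescaling $\ell$ changes only the constant in the regret.

If $x$ has total $\kappa$ and $t$ is the $\max\{1,\lceil\kappa\rceil\}$-th largest utility, the optimal value is $\kappa t+\sum_i(u_i-t)_+$. Hence

$$\operatorname{reg}(u,x)=\sum_i\big[(u_i-t)_+(1-x_i)+(t-u_i)_+x_i\big]. \tag{2}$$

#### Step 1: A pool of two

**Lemma 7 (Splicing).** *For $x,y\in[0,1]^B$ with equal totals, there is a path $[x,y]_\lambda\in[0,1]^B$, $\lambda\in[0,1]$, from $x$ to $y$ with constant total, such that:*

*(a) $\operatorname{pool}([x,y]_\lambda)\le\operatorname{pool}(x)+\operatorname{pool}(y)+2$;*

*(b) $\operatorname{reg}(u,[x,y]_\lambda)\le\operatorname{reg}(u,x)+\operatorname{reg}(u,y)$ for all $u$;*

*(c) $\|[x,y]_\lambda-[x',y']_{\lambda'}\|\le4(\|x-x'\|+\|y-y'\|)+|\lambda-\lambda'|\,\|x-y\|$.*

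*Proof.* Order $B$. For a vector $a\ge0$ and a scalar $\mu\ge0$, let

$$F(a,\mu)_i=\min\Big\{a_i,\Big(\mu-\sum_{j<i}a_j\Big)_+\Big\}.$$

This vector has total $\min\{\mu,\|a\|\}$. Define

$$[x,y]_\lambda=x+F\big((y-x)_+,\mu\big)-F\big((x-y)_+,\mu\big),\qquad\mu=\lambda\|x-y\|/2 .$$

Each coordinate lies between $x_i$ and $y_i$, and all but at most two equal one of them. This gives (a). Each summand of (2) is nonnegative and affine in its coordinate, which gives (b).

The map $F$ is nondecreasing in $\mu$, so the formula for its total shows that it is 1-Lipschitz in $\mu$. Raising $a_i$ by $\varepsilon$ raises coordinate $i$ by at most $\varepsilon$, raises no other coordinate, and does not lower the total. Thus $F$ is 2-Lipschitz in $a$.

Changing $\lambda$ first costs at most $|\lambda-\lambda'|\|x-y\|$. Now put $\eta=\|x-x'\|+\|y-y'\|$. Changing the endpoints costs at most $\eta$ through the term $x$, at most $2\eta$ through the vector arguments of $F$, and at most $\eta$ through $\mu$. This gives (c). ∎

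Let $(x_w)_{w\in W}$ be vectors in $[0,1]^B$ of total $\kappa$, indexed by an ordered set. For $\sigma=(1-\lambda)e_w+\lambda e_{w'}$ with $w\le w'$, define $x_\sigma=[x_w,x_{w'}]_\lambda$. Then

$$\|x_\sigma-x_{\sigma'}\|\le2\kappa\|\sigma-\sigma'\|. \tag{3}$$

If the two supports together contain at most two options, this follows from Lemma 7(c). If they are disjoint, then $\|\sigma-\sigma'\|=2$ and it is trivial. Otherwise the supports are $\{w,a\}$ and $\{w,b\}$ with $a\ne b$. Passing through $x_w$ then bounds the left side by $2\kappa(\sigma_a+\sigma'_b)\le2\kappa\|\sigma-\sigma'\|$.

Now let $W$ be the family of $k$-subsets of $[n]$, with $x_S=\mathbf 1_S$ and $v_S=u\cdot\mathbf 1_S$. Output $x_{\sigma(v)}$, using $\Lambda=\ell/(2k)$ in Algorithm 1. Each $v_S$ is 1-Lipschitz in $u$. By Theorem 2, Lemma 7 and (3), this rule is $\ell$-Lipschitz and 2-capped, and

$$\mathbb E\operatorname{reg}\le\frac{128k}{\ell}\log\binom nk\le\frac{128k^2\log(en/k)}{\ell}. \tag{4}$$

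#### Step 2: A pool of up to order $k$

We need a version of Step 1 that accepts a varying real budget.

**Lemma 8 (Variable budget).** *Let $|B|=b\ge1$ and let $M\ge4$ be an integer. There is a seeded map $P(u,\kappa)\in[0,1]^B$, defined for $u\in\mathbb R^B$ and $\kappa\in[0,b]$, which for every seed has total $\kappa$, has pool at most 10, and satisfies*

$$\|P(u,\kappa)-P(u',\kappa')\|\le16\ell\|u-u'\|+18M|\kappa-\kappa'|.$$

*For fixed $u$ and $\kappa$,*

$$\mathbb E\operatorname{reg}(u,P(u,\kappa))=O\!\left(\frac{M^2\log(e+b/M)+\mathbf 1[\kappa>M-2]\,\kappa^2\log b}{\ell}\right).$$

*Proof.* Set $a_{-1}=0$, set $a_j=j$ for $0\le j\le M$, and set $a_{j+1}=2a_j$ for $j\ge M$. For each $j\ge0$ with $a_{j-1}\le b$, define the window $I_j=[a_{j-1},\min\{a_{j+1},b\}]$.

*One window.* Let $W_j$ be the set of nested chains $w=(S_\nu)_{\nu\in I_j\cap\mathbb Z}$ of subsets of $B$ with $|S_\nu|=\nu$. For $\kappa\in I_j$, let $x_w(\kappa)$ interpolate linearly between consecutive indicator vectors $\mathbf 1_{S_\nu}$. It has total $\kappa$, has pool at most one, and is 1-Lipschitz in $\kappa$. Give the chain the value

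$$v_w(u)=-\max_\nu\operatorname{reg}(u,\mathbf 1_{S_\nu}).$$

This value is 1-Lipschitz in $u$, because each regret is a maximum of linear functions with coefficients in $\{-1,0,1\}$. A chain sorted by utility has value zero, so $\max v=0$. The optimal utility is linear between consecutive integer budgets, so $\operatorname{reg}(u,x_w(\kappa))\le-v_w(u)$.

Run Algorithm 1 on $v(u)$ with $\Lambda=\ell/a_{j+1}$, and splice the vectors $x_w(\kappa)$ as in (3). Call the result $Q_j(u,\kappa)$. By Lemma 7, (3) and Theorem 2, it has pool at most 4, is $2\ell$-Lipschitz in $u$ and 8-Lipschitz in $\kappa$, and satisfies

$$\mathbb E\operatorname{reg}(u,Q_j(u,\kappa))\le64\,a_{j+1}\log|W_j|/\ell . \tag{5}$$

*Joining windows.* For $\kappa\in[a_j,a_{j+1}]\cap[0,b]$ with $j\ge0$, set

$$P(u,\kappa)=[Q_j(u,\kappa),Q_{j+1}(u,\kappa)]_\lambda,\qquad\lambda=\frac{\kappa-a_j}{a_{j+1}-a_j}.$$

These definitions agree at the breakpoints. By Lemma 7, the pool is at most 10 and the Lipschitz constant in $u$ is at most $16\ell$. The Lipschitz constant in $\kappa$ is at most

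$$64+\frac{2a_{j+1}}{a_{j+1}-a_j}\le64+2M\le18M.$$

*Regret.* By Lemma 7(b), it suffices to bound (5) for the windows $i\in\{j,j+1\}$, where $a_j\le\kappa<a_{j+1}$.

If $\kappa\le M-2$, then $a_{i+1}\le M$ and $I_i$ contains at most three integers. A chain is determined by its largest set, of size $\nu\le\min\{M,b\}$, and at most two deletions. Thus $|W_i|\le\binom b\nu M^2$, and $\log|W_i|=O(M\log(e+b/M))$.

If $\kappa>M-2$, then $a_{i+1}\le4a_j\le4\kappa$. A chain is determined by an ordered list of the elements of its largest set, so $\log|W_i|\le4\kappa\log b$. Substituting either estimate into (5) gives the claim. ∎

**Lemma 9.** *For all $1\le k\le n/2$ and $s\ge2$, there is an $\ell$-Lipschitz, $s$-capped seeded rule with*

$$\mathbb E\operatorname{reg}=O\!\left(\frac{k^2\log(n/k)}{\ell\min\{s,k\}}\right).$$

*Proof.* For $s<10$, use (4). Otherwise set

$$r=\min\{k,\lfloor s/10\rfloor\},\qquad\mu=k/r\ge1,\qquad M=\lceil4\mu\rceil+2\le7\mu .$$

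As part of the seed, partition the candidates uniformly at random into $r$ blocks whose sizes differ by at most one. Each block has size at most $2n/r$. Let $x$ be the Clipped Linear Lottery with budget $k$ and slope $\ell/M$. On block $B$, output $P(u|_B,\kappa_B)$ with $\kappa_B=\sum_{i\in B}x_i$, using a seed independent of the partition.

The output has total $k$ and pool at most $10r\le s$. Its Lipschitz constant is at most $16\ell+18M\cdot2\ell/M=52\ell$. Since $x|_B$ is feasible for the budget $\kappa_B$, the regret is at most

$$\operatorname{reg}(u,x)+\sum_B\operatorname{reg}\big(u|_B,P(u|_B,\kappa_B)\big).$$

The first term is at most $kM/(4\ell)=O(r\mu^2/\ell)$.

The membership indicators of a random block are negatively correlated, and $0\le x_i\le1$. Therefore $\operatorname{Var}\kappa_B\le\mathbb E\kappa_B\le2\mu$. If $\kappa_B>M-2\ge4\mu$, then $\kappa_B\le2(\kappa_B-\mathbb E\kappa_B)$. It follows that

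$$\mathbb E\big[\kappa_B^2\,\mathbf 1[\kappa_B>M-2]\big]\le8\mu .$$

Also $|B|/M\le n/k$, and $\log|B|\le\log(2\mu n/k)=O(\mu\log(n/k))$. By Lemma 8, each block contributes $O(\mu^2\log(n/k)/\ell)$ in expectation. The total is $O(k^2\log(n/k)/(r\ell))$, and $r\ge\min\{s,k\}/20$. Rescaling $\ell$ finishes the proof. ∎

This proves Theorem 3 for $s<8k$.

#### Step 3: Larger pools

Let $s\ge8k$. Put $d=\lfloor s/(4k)\rfloor\ge2$ and $K=kd\le n/4$. Define three vectors:

- $z$ is the rule of Lemma 9 with budget $K$, cap $K$ and Lipschitz constant $d\ell$. It has at most $2K$ nonzero entries, and $\mathbb E\operatorname{reg}(u,z)=O(k\log(n/k)/\ell)$.
- $x$ is the Clipped Linear Lottery with budget $2k$ and slope $\ell$, so $x_i=\operatorname{clip}_{[0,1]}(\ell(u_i-t))$.
- $y_i=\min\{1,2(x_i-1/d)_+\}$. This vector has at most $2K$ nonzero entries, and $y_i=1$ whenever $x_i=1$.

Define capacities $c_i=\max\{y_i,z_i/d\}$, whose total is at least $k$. Output

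$$p_i=\min\{c_i,\ \ell(u_i-\theta)_+\},$$

with $\theta$ chosen so that the total is $k$. All coordinates are monotone in $\theta$, so $p$ is unique. Its support has size at most $4K\le s$.

**Smoothness.** The vector $c$ is $5\ell$-Lipschitz. With $\theta$ held fixed, $p$ is therefore $6\ell$-Lipschitz. As in Goldberg, Fanti and Shah (2026), readjusting $\theta$ moves all coordinates in one direction, by a total no larger than the first change. Thus $p$ is $12\ell$-Lipschitz.

**Regret.** Consider any $q$ with $0\le q\le c$ and total $k$. If $q_i>p_i$, then $p_i<c_i$, so $u_i-\theta\le1/\ell$. If $q_i<p_i$, then $u_i>\theta$. Hence

$$u\cdot(q-p)=\sum_i(u_i-\theta)(q_i-p_i)\le k/\ell . \tag{6}$$

We exhibit such a $q$ with

$$\operatorname{reg}(u,q)\le k/\ell+\operatorname{reg}(u,z)/d. \tag{7}$$

Let $A=\{i:u_i\ge t+1/\ell\}$, on which $c_i=1$. If $|A|\ge k$, take $q$ to be the indicator of the top $k$ candidates. Otherwise the optimal utility is at most $\sum_{i\in A}u_i+(k-|A|)(t+1/\ell)$, and there are two cases.

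*Case 1: $x$ has at most $K$ nonzero entries.* Then $\|y\|\ge\sum_i(x_i-1/d)_+\ge2k-K/d=k$. Choose $q$ of total $k$ with $\mathbf 1_A\le q\le y$. Every candidate in its support has $u_i>t$, so its regret is at most $k/\ell$.

*Case 2: $x$ has more than $K$ nonzero entries.* Then the $K$-th largest utility exceeds $t$, so (2) gives $\sum_iz_i(t-u_i)_+\le\operatorname{reg}(u,z)$. Outside $A$, the vector $z/d$ has total at least $k-|A|$. Choose $0\le q'\le z/d$ supported outside $A$ with exactly this total. Then

$$u\cdot q'\ge(k-|A|)t-\operatorname{reg}(u,z)/d,$$

so $q=\mathbf 1_A+q'$ satisfies (7).

Combining (6), (7) and $d\ge s/(8k)$ gives

$$\mathbb E\operatorname{reg}(u,p)\le\frac{2k}{\ell}+O\!\left(\frac{k^2\log(n/k)}{s\ell}\right).$$

This completes the proof of Theorem 3. ∎

### A.4 Regret Lower Bound (Theorem 4)

**Part (i).** Let $u=\delta\mathbf 1_T$, where $T$ is a uniform $k$-subset and $\delta=\min\{1,1/(2\ell)\}$. On the all-zero input, the rule gives $T$ expected mass $k^2/n\le k/2$. By smoothness and the fixed budget, passing to $u$ adds at most $\ell k\delta/2\le k/4$ to this mass. The expected regret is therefore at least $k\delta/4$.

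**Part (ii).** Let $g=\lfloor n/k\rfloor\ge2$ and $a=\log g$. For $\delta\in(0,1]$, set

$$u_i=\frac\delta a\min\{\xi_i,a\},$$

where the $\xi_i$ are independent mean-one exponentials. Write $\bar u=\mathbb Eu_i$.

*The optimum.* For a group of $g$ candidates,

$$\begin{aligned}\mathbb E\max_{i\le g}u_i-\bar u&=\frac\delta a\int_0^a(1-e^{-x})\big(1-(1-e^{-x})^{g-1}\big)\,dx\\&\ge\frac{\delta}{2a}\int_0^a(1-e^{-x})\,dx\ \ge\ \frac\delta8 .\end{aligned}$$

The first inequality uses $(1-1/g)^{g-1}\le1/2$. The second uses concavity and $1-e^{-a}\ge1/2$. Taking the best candidate from each of $k$ disjoint groups shows that the expected optimal utility is at least $k\bar u+k\delta/8$.

*The rule.* Condition on the seed, if there is one, and on all $\xi_j$ with $j\ne i$. Let $f(x)$ be the value of $p_i$ when $\xi_i=x$. Because the total is fixed, one coordinate accounts for at most half of any $\ell_1$ change in $p$. So $f$ is $\ell\delta/(2a)$-Lipschitz. At an interior point where $f\in\{0,1\}$, it has an extremum, and its derivative vanishes if it exists. Thus, almost everywhere,

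$$|f'(x)|\le\frac{\ell\delta}{2a}\,\mathbf 1[0<f(x)<1].$$

Using $f(\xi_i)=f(0)+\int_0^af'(x)\mathbf 1[\xi_i>x]\,dx$ and $|u_i-\bar u|\le\delta$, we get

$$\mathbb E[(u_i-\bar u)f(\xi_i)]\le\delta\int_0^a|f'(x)|e^{-x}\,dx\le\frac{\ell\delta^2}{2a}\Pr[0<p_i<1].$$

Removing the conditioning and summing over $i$ yields

$$\mathbb E[u\cdot p]\le k\bar u+\frac{\ell\delta^2}{2a}\,\mathbb E\operatorname{pool}\le k\bar u+\frac{s\ell\delta^2}{2a}.$$

With $\delta=\min\{1,ka/(8s\ell)\}$, the expected regret is at least $k\delta/8-k\delta/16=k\delta/16$. ∎

### A.5 Random Bonuses (Proposition 6)

Smoothness holds because the bonuses only translate the input $\tilde u=u+\tau\xi$.

**Pool.** The inputs with prescribed accepted, rejected and pooled sets form a convex region, and there are finitely many such regions. So these three sets are locally constant almost everywhere. Where the pool has size $N\ge1$, each of its members has $\partial p_i/\partial\tilde u_i=(\ell/2)(1-1/N)$. For all other candidates this derivative is zero. Hence, almost everywhere,

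$$\sum_i\frac{\partial p_i}{\partial\xi_i}=\frac{\tau\ell}{2}(\operatorname{pool}-1)_+ .$$

For a nonnegative Lipschitz function $f$, integration by parts gives $\mathbb Ef'(\xi_i)=\mathbb Ef(\xi_i)-f(0)\le\mathbb Ef(\xi_i)$. The left side above therefore has expectation at most $\sum_i\mathbb Ep_i=k$. It follows that $\mathbb E\operatorname{pool}\le1+2k/(\tau\ell)=s$.

**Regret.** Since $\xi\ge0$,

$$\operatorname{reg}(u,p)\le\operatorname{reg}(\tilde u,p)+\tau\,\xi\cdot p\le\frac k{2\ell}+\tau\Big(k\log\frac nk+\sum_i\Big(\xi_i-\log\frac nk\Big)_+\Big).$$

The last sum has expectation $k$. Substituting the value of $\tau$ gives the stated bound. ∎
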